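\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title[Reconstruction beyond identifiability]{Reconstruction beyond identifiability: sharp read-length thresholds for sparse Markov metagenomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In shotgun metagenomics one tries to recover $M$ genomes of length $N$ from their pooled reads of length $L$. Earlier analyses ask when the reads determine the genomes uniquely. If the genomes differ in composition, this is more than is needed, because a competing assembly may be statistically implausible. We study optimal reconstruction, from all error-free reads, of polynomially many independent genomes. Each genome has its own stationary Markov chain of fixed order, with transition probabilities bounded below. We assume a sparsity condition, which makes any fixed word of length $L-1$ unlikely to appear but allows many repeats. In this setting we give explicit criteria, sharp up to polylogarithmic factors, for recovering a given genome and for recovering all of them. Our first main result is a polynomial-time algorithm that meets both criteria without knowing the chains. Our second main result shows that beyond them every procedure fails, even one that knows the chains. When sparsity holds at the critical read length, this locates that length to within $O(\log\log N)$. For recovery of the whole sample, sparsity is automatic for strand-symmetric IID genomes and for mildly biased Markov genomes. In diverse communities of these kinds, the algorithm can succeed with probability tending to one while the probability of identifiability tends to zero.
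\end{abstract}

\maketitle

\section{Introduction}

A metagenomic experiment sequences a whole community at once, and its reads carry no record of the species they came from. A basic design question is how long the reads must be, given the number of genomes and their statistical characteristics.

For one IID genome of length $N$, the critical read length is $2\log N/H_2$ to first order, where $H_2$ is the R\'enyi entropy of order two \cite{DFS,AMRW,MBT}. Herring \cite{Her} posed the question for $M$ independent IID genomes, each with its own letter distribution. That paper shows that the sample is \emph{identifiable}, in the sense that no other sample has the same reads, once $L\ge(2+\epsilon)\log(MN)/H_*$, where $H_*$ is a lower bound on the entropies $H_2$. It also gives a condition for non-identifiability, with a gap of at least a factor of two. Levick and Shomorony \cite{LS} studied $M=N^\alpha$ uniform binary genomes observed through their set of reads, with $L=\beta\log_2N$. They proved that unique reconstruction is feasible for $\beta>\max(2\alpha+1,\alpha+2)$ and infeasible for $\beta<\max(2\alpha+1,\alpha+3/2)$.

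Identifiability makes no use of the fact that species have different frequencies of short words. These frequencies are routinely used to sort assembled fragments by species. Greenberg and Shomorony determined the limits of such sorting for independent fragments from a fixed number of Markov chains \cite{GS1}, and they used the same frequencies to detect misassemblies within one genome \cite{GS2}. Here we ask how much composition is worth for the assembly of a large community.

We treat polynomially many independent Markov genomes of fixed order, with transition probabilities bounded below, under the sparsity condition \eqref{sparse}. The chains are otherwise arbitrary. In this setting we make three contributions. Theorem \ref{Thm1} gives a polynomial-time algorithm, with conditions under which it recovers a given genome or the whole sample. Theorem \ref{Thm2} gives matching conditions under which every procedure fails. Corollaries \ref{Cor3} and \ref{Cor4} verify sparsity for natural classes of communities and compute their critical read length. This length depends on the dimension of the set of compositions, and it can be smaller by a constant factor than the length needed for identifiability. The special case of uniform genomes closes the gap in \cite{LS}.

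Section 2 contains the model and the statements, and Section 3 collects preliminary estimates. The two theorems are proved in Sections 4 and 5, and the corollaries in Section 6. Section 7 describes what remains open.

\section{Problem formulation and main results}

\subsection{Probabilistic formulation}
Fix a finite alphabet $\A$ with at least two letters, an integer $r\ge0$, and constants $\eta,\epsilon,\alpha>0$. A \emph{model} is the law $p$ of a stationary Markov chain of order $r$ on $\A$ whose transition probabilities are all at least $\eta$. We write $p(w)$ for the probability of a word $w$. The case $r=0$ is the IID setting of \cite{Her}.

A \emph{metagenomics problem} is a tuple $(M,N,L,P)$, where $P=(p^1,\dots,p^M)$ is a list of models. The sample $X=(X^1,\dots,X^M)$ consists of independent words of length $N$, with $X^m$ drawn from $p^m$. We observe the multi-set $\mathcal R(X)$ of all $M(N-L+1)$ subwords of length $L$, called reads. We consider sequences of problems with
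\[
N\to\infty,\qquad M\le N^\alpha,\qquad L\le C_0\log N,
\]
where the constant $C_0\ge\alpha$ may be as large as we like. An event holds \emph{with high probability} if its probability tends to one. A \emph{procedure} is any function of the reads, possibly randomized, and it may depend on $(M,N,L,P)$.

Put $k=L-1$. For genomes $m$ and $n$, define
\[
q_{mn}=\sum_{w\in\A^k}p^m(w)p^n(w),\qquad
\delta_{mn}=\max_{w\in\A^{r+1}}|p^m(w)-p^n(w)|,
\]
\[
\ell_{mn}=\min\bigl(N,\delta_{mn}^{-2}\bigr),
\]
and write $q_m=q_{mm}$. Thus $q_{mn}$ is the probability of a repeat at two given places; for IID genomes it is $e^{-kF(p^m,p^n)}$ in the notation of \cite{Her}. The number $\ell_{mn}$ is roughly the greatest length of a fragment of genome $n$ that could pass for a fragment of genome $m$. Our criteria use the quantities
\[
\kappa_m=N\sum_{n=1}^Mq_{mn}\ell_{mn},\qquad
\En=\sum_{m\ne n}q_{mn}\ell_{mn},\qquad
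\Tr=\sum_{m=1}^M(N^2q_m)^2,
\]
\[
\Lambda=\max_m\kappa_m+\En+\Tr .
\]

Finally, let $\mu_m=\max_{w\in\A^k}p^m(w)$. We call a problem \emph{sparse} if
\begin{equation}\label{sparse}
\sigma:=N\sum_{m=1}^M\mu_m\le N^{-\epsilon}.
\end{equation}
In a sparse problem any fixed word of length $k$ is unlikely to appear. Each genome may still share polynomially many such words with the others.

\subsection{Reconstruction result}
In both theorems, $B$ is a sufficiently large constant depending only on $\A,r,\eta,\epsilon,\alpha,C_0$, and the index $m$ may vary with $N$.

\begin{thm}\label{Thm1}
There is a polynomial-time algorithm that takes $\mathcal R(X)$, $N$ and $r$ as input, outputs at most $M$ words, and has the following properties along every sequence of sparse problems.
\begin{enumerate}
\item If $\kappa_m\le(\log N)^{-B}$, then with high probability the output contains $X^m$.
\item If $\Lambda\le(\log N)^{-B}$, then with high probability the output is exactly the multi-set $\{X^1,\dots,X^M\}$.
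\end{enumerate}
\end{thm}

The algorithm does not know $P$. It extends words one letter at a time and discards those whose composition fails to be uniform at some scale. Part (1) applies even if most of the other genomes cannot be recovered.

\subsection{Non-reconstruction result}

\begin{thm}\label{Thm2}
The following hold along every sequence of sparse problems.
\begin{enumerate}
\item If $\kappa_m\ge(\log N)^{B}$, then any procedure that outputs at most $N^{C_0}$ words misses $X^m$ with high probability.
\item If $\Lambda\ge(\log N)^{B}$, then any procedure fails with high probability to output the multi-set $\{X^1,\dots,X^M\}$.
\end{enumerate}
\end{thm}

The three terms of $\Lambda$ correspond to three obstructions. The term $\Tr$ counts Ukkonen's interleaved repeats within a genome \cite{Ukk}. The term $\En$ counts the exchanges between two genomes used in \cite{Her,LS}, restricted to pieces too short to be recognized by their composition. The obstruction behind $\kappa_m$ is global. A single exchange usually produces genomes of the wrong lengths. When $\kappa_m$ is large, however, there are so many combinations of exchanges that knowing the lengths cannot resolve them.

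\subsection{The critical read length}
Given $M$, $N$ and $P$, let $L_*$ be the least $L$ for which $\Lambda\le1$. For a model $p$, define the entropy rates
\[
H_2(p)=-\lim_{t\to\infty}\frac1t\log\sum_{w\in\A^t}p(w)^2,\qquad
H_\infty(p)=-\lim_{t\to\infty}\frac1t\log\max_{w\in\A^t}p(w).
\]

\begin{cor}\label{Cor3}
Suppose that the problems are sparse at $L=L_*$. Then there is a constant $B'$ such that, with high probability, the algorithm recovers the whole sample if $L\ge L_*+B'\log\log N$, and any procedure fails to do so if $L\le L_*-B'\log\log N$. Sparsity at $L_*$ holds, for some $\epsilon>0$ and all large $N$, in each of the following cases.
\begin{enumerate}
\item[(i)] Every model is IID on $\{A,C,G,T\}$ and strand-symmetric, meaning that $p(A)=p(T)$ and $p(C)=p(G)$.
\item[(ii)] Every model has $H_\infty(p)\ge\gamma H_2(p)$, for a fixed $\gamma>\min\bigl(\frac78,\frac{2\alpha+2}{\alpha+4}\bigr)$.
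\end{enumerate}
\end{cor}

Case (i) allows any GC contents bounded away from $0$ and $1$. Case (ii) includes, for every $\alpha$, the IID nucleotide models in which no letter has probability above $0.29$.

Say that a probability measure $\pi$ on models has \emph{dimension} $d\ge0$ if every $\delta$-ball of radius $t\le1$ centered in its support has mass between $ct^d$ and $Ct^d$, for positive constants $c$ and $C$. A single model has $d=0$. Varying the GC content gives $d=1$, and varying all nucleotide frequencies gives $d=3$.

\begin{cor}\label{Cor4}
Let $M=\lfloor N^\alpha\rfloor$. Draw the models independently from a measure $\pi$ of dimension $d$ whose support satisfies (i) or (ii), and let $H_*$ be the minimum of $H_2$ on the support. Suppose $L\sim\beta\log N/H_*$, and put
\[
\beta_*=\max\Bigl\{2+\frac\alpha2,\ \ \alpha+2-\frac d2,\ \ 2\alpha+\Bigl(1-\frac d2\Bigr)_+\Bigr\}.
\]
With high probability, the algorithm recovers the whole sample if $\beta>\beta_*$, and any procedure fails to do so if $\beta<\beta_*$. If $\beta_*<\beta<2\alpha+1$, then with high probability the sample is recovered although it is not identifiable.
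\end{cor}

The last interval is nonempty whenever $d\ge1$ and $\alpha>2/3$. For IID genomes with $M=N$ and $d\ge1$, the sufficient condition of \cite{Her} is $\beta>4$, identifiability requires $\beta\ge3$, and the reconstruction threshold is $5/2$. For uniform binary genomes we get $\beta_*=\max(\alpha+2,2\alpha+1)$. Since the multi-set of reads determines their set, the feasibility bound of \cite{LS} is therefore sharp.

\section{Background, notation, and preliminary results}

In Sections 3--5 the problems are sparse and $N$ is large. Put $\lambda=\lceil\log N\rceil$ and $W=\lambda^9$; we may use $\lambda$ in place of $\log N$ in the theorems. The letters $c,C$ denote positive constants that may change from line to line and never depend on $B$. We write $x\asymp y$ for $cy\le x\le Cy$. Note that $\mu_m^2\le q_m\le\mu_m$ and $q_{mn}\le\mu_n$, and that sparsity forces $k\asymp\lambda$.

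We use the Azuma--Hoeffding inequality \cite{McD}: a martingale with $t$ increments bounded by $C$ moves by at least $x$ with probability at most $2\exp(-x^2/(2tC^2))$. In particular, this bounds the deviations of a function of $t$ independent variables, each of which can change it by at most $C$.

For a word $y$, let $f(y)$ be the empirical distribution of its subwords of length $r+1$, and let $\|\cdot\|$ be the maximum norm on such distributions. Call $y$ \emph{$m$-typical} if $|y|\ge k$ and $\|f(y)-p^m\|\le\lambda/\sqrt{|y|}$.

\begin{lemma}\label{markov}
\begin{enumerate}
\item The joint law of the words on $t$ disjoint intervals of the sample lies between $C^{-t}$ and $C^t$ times the product of their stationary laws. This remains true after conditioning on prefixes of the genomes that avoid the intervals. Without conditioning, if intervals in the same genome are at least $\lambda^2$ apart, then the factor is $1+o(1)$, uniformly.
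\item With high probability, for every $m$, all subwords of $X^m$ of length at least $k$ are $m$-typical.
\item For every word $y$ we have $|\log(p^n(y)/p^m(y))|\le C|y|\delta_{mn}$. If $y$ is $m$-typical, then
\[
|\log(p^n(y)/p^m(y))|\le C\bigl(|y|\delta_{mn}^2+\lambda\delta_{mn}\sqrt{|y|}\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Conditioning on the past affects the probability of a word only through its first $r$ letters, and so by a factor between $\eta^r$ and $\eta^{-r}$. Two copies of the chain can be coupled in any $r$ steps with probability at least $\eta^r$. Hence after a gap of length $s$ the factor is $1+O(e^{-cs})$. The chain rule gives (1).

For the same reason, the Doob martingale of the count of a fixed $(r+1)$-word in an interval has bounded increments. A given subword is therefore atypical with probability at most $Ce^{-c\lambda^2}$, and a union bound gives (2).

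The logarithm in (3) equals $O(\delta_{mn})+(|y|-r)_+\sum_wf(y)(w)\psi(w)$, where $\psi=O(\delta_{mn})$ is the logarithm of the ratio of transition probabilities. Taylor expansion gives $\sum_wp^m(w)\psi(w)=O(\delta_{mn}^2)$. Both bounds follow.
\end{proof}

Call $m$ and $n$ \emph{near} if $\delta_{mn}\le4/\lambda$. By (3), near genomes satisfy $q_m\asymp q_n\asymp q_{mn}$ and $\mu_m\asymp\mu_n$. If the genomes are divided into $K$ classes of $\delta$-diameter at most $t\le1/\lambda$, then the Cauchy--Schwarz inequality gives
\begin{equation}\label{cells}
\Bigl(\sum_m\sqrt{q_m}\Bigr)^2\le CK\sum_{m,n:\ \delta_{mn}\le t}q_{mn}.
\end{equation}
One can always take $K\le t^{-C}$. These facts do not use sparsity.

A \emph{position} is a pair $a=(m,i)$ with $1\le i\le N-k+1$. Its \emph{window} $X(a)$ is the subword of $X^m$ of length $k$ starting at $i$. We write $a+s=(m,i+s)$. For $s\in\mathbb Z$, let $T_{n,s}(w,w')$ be the probability under $p^n$ that the window at $0$ is $w$ and the window at $s$ is $w'$. All row and column sums of this matrix are at most $\mu_n$, so its $\ell^2$ operator norm is at most $\mu_n$.

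\begin{lemma}\label{tree}
Consider a graph on $t$ disjoint intervals of the sample, in which each edge prescribes that a given window in one interval equals a given window in the other. Suppose that at least two intervals are marked in each component. Then all the equalities hold with probability at most
\[
C^t\prod_{I\ \mathrm{marked}}\sqrt{q_{n(I)}}\prod_{I\ \mathrm{unmarked}}\mu_{n(I)},
\]
where $n(I)$ is the genome containing $I$.
\end{lemma}

\begin{proof}
By Lemma \ref{markov}(1) we may treat the intervals as independent and consider a spanning tree of one component. Since $\mu_n\le\sqrt{q_n}$, we may assume that exactly two of its intervals are marked. Given the other intervals, an unmarked leaf $I$ satisfies its equality with probability at most $\mu_{n(I)}$. Removing such leaves in turn leaves the path between the marked intervals. Its probability has the form $\langle p^n,T_{n_1,s_1}\cdots T_{n_u,s_u}p^{n'}\rangle$, which is at most $\sqrt{q_nq_{n'}}\,\mu_{n_1}\cdots\mu_{n_u}$.
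\end{proof}

We next describe the words that can be assembled from the reads. A \emph{segment} $[b,b+s]$ of length $s\ge0$ carries the $k+s$ letters covered by its windows. A \emph{pattern} is a list of segments
\[
[b_0,a_1],\ [b_1,a_2],\ \dots,\ [b_j,a_{j+1}],\qquad a_{i+1}=b_i+s_i.
\]
Its \emph{jumps} are the pairs $(a_i,b_i)$ for $1\le i\le j$. The pattern \emph{occurs}, and is then called a \emph{route}, if $X(a_i)=X(b_i)$ for every jump. By gluing along these windows, a route spells a word with $k+\sum s_i$ letters.

For $1\le i\le i'\le j$, the part of a route from $a_i$ to $b_{i'}$ is an \emph{excursion}, of length $s_i+\dots+s_{i'-1}$. It is \emph{trivial} if $[a_i,b_{i'}]$ is a segment that carries the word spelled by the excursion. A route is \emph{reduced} if it has no trivial excursion. Initial parts of reduced routes are reduced.

Suppose that every subword of length $L$ of a word $Y$ is a read. Then $Y$ is spelled by a route, in which $b_0$ and $a_{j+1}$ can be any positions carrying the first and last windows of $Y$. Such a route with the fewest jumps is reduced.

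A \emph{short return} is an excursion of length at most $W$ whose endpoints lie in the same genome at distance at most $W$.

\begin{lemma}\label{return}
With high probability, no reduced route has a short return. In particular, distinct positions in one genome with equal windows are more than $W$ apart.
\end{lemma}

\begin{proof}
Within a short return, choose an excursion with the fewest jumps whose endpoints $a,b$ lie in one genome $n_0$ at distance at most $2W$. Its segments share no letter positions with each other or with the windows at $a$ and $b$. Otherwise an excursion with fewer jumps would have endpoints within $W+k\le2W$ of each other.

Let these segments have lengths $s_1,\dots,s_t$ and lie in genomes $n_1,\dots,n_t$, where $t\ge0$. Define $s_0$ by $a=b+s_0$. If $\sum_{i=0}^ts_i=0$ and $|s_0|<k$, then the word spelled by the excursion is determined by $X(a)$ and $X(b)$, and the excursion is trivial. So we may assume that $\sum_{i=0}^t s_i\ne0$ or $|s_0|\ge k$.

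By Lemma \ref{markov}(1), the probability of the $t+1$ equalities is at most
\[
C^{t+1}\operatorname{tr}\bigl(T_{n_0,s_0}T_{n_1,s_1}\cdots T_{n_t,s_t}\bigr).
\]
Consider the random map on $\A^k$ that shifts a word by $s$ places and fills the $\min(|s|,k)$ vacated places with an independent word drawn from $p^n$. Let $S_{n,s}$ be its transition matrix. Lemma \ref{markov}(1) gives $T_{n,s}\le C\mu_nS_{n,s}$ entrywise.

The trace of $S_{n_0,s_0}\cdots S_{n_t,s_t}$ is the expected number of fixed points of the composite map. Given the random fillings, the letter at place $x$ of the image is either a constant or the letter at place $x+\sum s_i$ of the argument. If $\sum s_i\neq0$, the fixed-point equations can be solved successively from one end and have exactly one solution. If $|s_0|\ge k$, the map is constant. In both cases the trace is $1$.

The probability is thus at most $C^{t+1}\mu_{n_0}\cdots\mu_{n_t}$. Summing over locations and lengths gives $\sum_{t\ge0}(CW\sigma)^{t+1}=o(1)$.
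\end{proof}

A \emph{cluster} is a family of disjoint intervals, each with at most $W$ letters, that is connected under the relation of containing equal windows.

\begin{lemma}\label{cluster}
There is a constant $C_1$ such that, with high probability, every cluster has at most $C_1$ intervals. If $N^2q_m\le1$ for all $m$, then with high probability no cluster has three intervals in one genome.
\end{lemma}

\begin{proof}
For fixed $t\ge2$, Lemma \ref{tree} bounds the expected number of clusters of size $t$ by $O(W^{3t})(MN)^2\sigma^{t-2}$. This tends to zero for a large constant $t$, and any larger cluster contains one of size $t$.

For the second statement it suffices to consider sizes at most $C_1$. Mark two of the three intervals. The expected number is then at most $\lambda^C\sum_mN^2q_m\cdot N\mu_m\le\lambda^C\sigma=o(1)$.
\end{proof}

The \emph{extended window} at a position consists of its window and one more letter on each side. Two positions with disjoint extended windows form a \emph{clean repeat} if their windows are equal, the preceding letters differ, and the following letters differ.

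\begin{lemma}\label{second}
Let $\Pi$ be a set of pairs of positions, each pair having disjoint extended windows. Suppose that the sum of $\mu_n$ over all positions $(n,i)$ used by $\Pi$ is at most $1$, as it is under \eqref{sparse}. Let $\nu$ be the sum of $q_{mn}$ over the pairs in $\Pi$. Then $\Pi$ contains a clean repeat with probability at least $c\min(1,\nu/\lambda^2)$. This remains true after conditioning on prefixes of the genomes that avoid the extended windows.
\end{lemma}

\begin{proof}
Let $Z$ count the clean repeats in $\Pi$. Lemma \ref{markov}(1) gives $\EE Z\ge c\nu$. To bound $\EE Z^2$, compare two pairs in $\Pi$. The terms in which neither window of the second pair overlaps a window of the first contribute at most $C\nu^2$. If exactly one overlaps, it has $O(k)$ possible positions, and the other window matches it with conditional probability at most $C\mu_n$. These terms contribute at most $Ck\nu$. The remaining terms contribute at most $Ck^2\nu$. Now use $\PP(Z>0)\ge(\EE Z)^2/\EE Z^2$.
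\end{proof}

\section{Proof of reconstruction result}

Call a word $Y$ with $k\le|Y|\le N$ \emph{admissible} if all its subwords of length $L$ are reads, no word of length $2k$ occurs in it twice, and
\begin{equation}\label{hom}
\|f(y)-f(y')\|\le2\lambda/\sqrt{|y|}\quad\text{for all subwords $y,y'$ of $Y$ with $k\le|y|\le|y'|$.}
\end{equation}
Admissibility passes to prefixes and can be tested in polynomial time.

For $w\in\A^k$, subtract the number of reads ending with $w$ from the number beginning with $w$. The result is the number of genomes beginning with $w$ minus the number ending with $w$. Call $w$ \emph{initial} if it is positive and \emph{terminal} if it is negative. There are at most $M$ initial words.

\medskip
\noindent\textbf{The algorithm.} For each initial word, list the admissible words that begin with it, adding one letter at a time. Abandon this initial word if the list exceeds $(MN)^5$ entries. Otherwise, if exactly one listed word has $N$ letters and ends with a terminal word, output it.
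\medskip

The running time is polynomial. For the analysis, let $G$ be the event that the conclusions of Lemma \ref{markov}(2), Lemma \ref{return} and the first part of Lemma \ref{cluster} hold, and that no genome contains a word of length $2k$ twice. Overlapping copies of such a word are excluded by Lemma \ref{return}, and disjoint copies have probability at most $C\sum_mN^2\mu_m^2\le C\sigma^2$. So $G$ holds with high probability. On $G$ every genome is admissible.

Consider a pattern with $1\le j\le\lambda^2$ jumps. Link two of the positions $a_1,b_1,\dots,a_j,b_j$ if they lie in one genome at distance at most $\lambda^4$, and call the connected classes \emph{sites}. The diameters of the sites sum to at most $2\lambda^6$, and the windows of different sites span disjoint intervals. For $1\le i<j$, call the segment $[b_i,a_{i+1}]$ \emph{long} if its endpoints lie in different sites. The long segments divide the list of jumps into runs, which we call \emph{passes}.

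For a genome $\rho$, we call the pattern \emph{$\rho$-proper} if it satisfies the following conditions.
\begin{enumerate}
\item[(P1)] A segment of length $s$ in genome $n$ has $s+k\le16\lambda^2\ell_{\rho n}$.
\item[(P2)] No two segments have $2k$ letter positions in common.
\item[(P3)] Each pass has at most $C_1$ jumps. If these are the jumps $i,\dots,i'$, then $a_i,b_i,b_{i+1},\dots,b_{i'}$ lie in distinct sites.
\end{enumerate}
These conditions do not involve $X$. By (P1), a segment of length at least $\lambda^4$ lies in a genome near $\rho$. This applies to every long segment.

\begin{lemma}\label{proper}
On $G$, a reduced route with $1\le j\le\lambda^2$ that spells an admissible word is $\rho$-proper for any genome $\rho$ containing one of its longest segments.
\end{lemma}

\begin{proof}
Compare the word $y$ of a segment in genome $n$ with the word of a longest segment. Typicality and \eqref{hom} give $\delta_{\rho n}\le4\lambda/\sqrt{|y|}$. Together with $|y|\le N$, this is (P1). A failure of (P2) would repeat a word of length $2k$. Finally, an excursion within a pass has length at most $2\lambda^8\le W$, so a repeated site in (P3) would give a short return. The sites of the pass then form a cluster, which bounds their number.
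\end{proof}

We now set up the first moment computation for $\rho$-proper patterns, assuming $\kappa_\rho\le\lambda^{-B}$. Call a site a \emph{port} if it contains $a_1$, $b_j$, or an endpoint of a long segment. Give a site in genome $n$ the weight $\sqrt{q_n}$ if it is a port, and $\mu_n$ otherwise. The jumps define a graph on the sites. Each component contains a whole pass, and hence two distinct ports by (P3). By Lemma \ref{tree}, the pattern occurs with probability at most $C^j$ times the product of the weights.

By (P2), at most one long segment begins in each site and at most one ends there. So the long segments join the sites into chains, each in a single genome, which we call \emph{strands}. A strand may be a single site. It is \emph{free} if it contains neither $a_1$ nor $b_j$.

The \emph{shape} of a pattern records $j$, the partition into sites, the relative positions within each site, and the index of a longest segment. If there are $g$ long segments, then $j\le C_1(g+1)$. Hence the number of shapes with $g$ long segments, each counted with the factor $C^j$, is at most $\lambda^{C_2(g+1)}$ for a constant $C_2$. A pattern is determined by its shape, the lengths of its long segments, the lengths $s_0$ and $s_j$, and one location for each strand.

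Fix the shape, and put $\theta=\lambda^{3-B/2}$. Two estimates control the sum of the weights. First, a long segment in a given genome $n$ has at most $N$ possible lengths. Together with the site at its right end, it contributes at most
\begin{equation}\label{one}
N\sqrt{q_n}\le CN\sqrt{q_\rho}\le C\sqrt{\kappa_\rho}\le\theta .
\end{equation}
Second, consider a free strand with $g'$ long segments, summed over its genome, location and lengths. If $g'=0$, it contributes at most $\sigma\le1$. If $g'\ge1$, we use (P1) for its first segment and \eqref{one} for the others. It contributes at most
\begin{equation}\label{free}
\sum_{n\text{ near }\rho}N\cdot16\lambda^2\ell_{\rho n}\,q_n\,\theta^{g'-1}\le C\lambda^2\kappa_\rho\theta^{g'-1}\le\theta^{g'}.
\end{equation}
Together these give a factor $\theta^g$. What remains is the \emph{end factor}. It accounts for $s_0$ and $s_j$, and for the location and the first site of each strand that is not free. We take $B$ so large that $\lambda^{C_2}\theta\le1/2$. Then
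\begin{equation}\label{shapes}
\sum_{g\ge0}\lambda^{C_2(g+1)}\theta^{(g-3)_+}\le\lambda^C .
\end{equation}

\begin{lemma}\label{count}
Suppose $\kappa_\rho\le\lambda^{-B}$.
\begin{enumerate}
\item The expected number of $\rho$-proper routes with $j$ jumps that start at the beginning of a genome is at most $\lambda^CM^2N^32^{-j/C_1}$.
\item With high probability there is no $\rho$-proper route with $b_0=(\rho,1)$, $s_j\ge\lambda^4$ and
\[
|s_1+\dots+s_j-\min(s_0,N-k-s_0)|\le\lambda^6.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), there are at most $MN$ choices for each of $a_1$ and $b_j$, and at most $N$ for $s_j$. So the end factor is at most $M^2N^3$. Now sum over shapes with $g\ge j/C_1-1$.

In (2), the other lengths leave $O(\lambda^6)$ choices for $s_0$, and $s_0$ locates the strand of $a_1$. If $b_j$ is in the same strand, the end factor is at most $C\lambda^6N\sqrt{q_\rho}\le C\lambda^6\sqrt{\kappa_\rho}$. Otherwise, since the last segment lies in a genome near $\rho$, it is at most
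\[
C\lambda^6\sqrt{q_\rho}\sum_{n\text{ near }\rho}N\cdot16\lambda^2\ell_{\rho n}\sqrt{q_n}\le C\lambda^8\kappa_\rho .
\]
By \eqref{shapes}, the expected number of these routes is at most $\lambda^{C-B/2}=o(1)$.
\end{proof}

To recover all genomes at once, we need a bound that can be summed over the starting genome. Here we use the exact length and the terminal words. Call a pattern \emph{complete} if $\sum s_i=N-k$, $b_0=(m,1)$ and $a_{j+1}=(n,N-k+1)$ for some $m,n$.

\begin{lemma}\label{complete}
Suppose $\Lambda\le\lambda^{-B}$. With high probability, no complete reduced route with $1\le j\le\lambda^2$ spells an admissible word.
\end{lemma}

\begin{proof}
We may assume $G$ and the second conclusion of Lemma \ref{cluster}. Such a route is $\rho$-proper, where $\rho$ contains the longest segment recorded in the shape. That segment has length at least $(N-k)/(\lambda^2+1)$, so it is the first segment, the last segment, or a long one. Its length is determined by the other lengths. Put
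\[
Z=\sum_{m,n}\sqrt{q_mq_n}\,\ell_{mn}.
\]
Near pairs, including those with $m=n$, contribute at most $C(\En+\sigma)$. The other pairs have $\ell_{mn}\le\lambda^2$. So \eqref{cells}, with $t=1/\lambda$, gives $Z\le\lambda^C(\En+\sigma)$.

\smallskip
\emph{Case 1: $a_1$ and $b_j$ lie in different strands.} Suppose first that the longest segment is the first one or belongs to the strand of $a_1$. Then $\rho=m$. The length constraint determines $s_0$ from the other lengths, and $s_0$ and $s_j$ locate the two strands. There are at most $16\lambda^2\ell_{mn}$ choices for $s_j$. Summed over $m$ and $n$, the weight of a shape is at most $16\lambda^2Z\theta^g$. The same holds if the longest segment is the last one or belongs to the strand of $b_j$.

Now suppose that the longest segment belongs to a free strand with $g'$ long segments. Since its length is determined, this strand contributes at most $Nq_\rho\theta^{g'-1}$ for a given $\rho$. The pair $(s_0,s_j)$ has at most $C\lambda^4\ell_{\rho m}\ell_{\rho n}$ values. The triangle inequality gives $\min(\ell_{\rho m},\ell_{\rho n})\le4\ell_{mn}$, and hence
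\[
\ell_{\rho m}\ell_{\rho n}\le4\ell_{mn}(\ell_{\rho m}+\ell_{\rho n}).
\]
Separating the genomes near $m$ from the rest gives $\sum_\rho Nq_\rho\ell_{\rho m}\le C\kappa_m+\lambda^2\sigma\le1$, and likewise for $n$. Summed over $\rho$, $m$ and $n$, the weight of a shape is at most $C\lambda^4Z\theta^{g-1}$.

By \eqref{shapes}, the expected number of routes in Case 1 is at most $\lambda^C(\En+\sigma)=o(1)$.

\smallskip
\emph{Case 2: $a_1$ and $b_j$ lie in the same strand.} Then $m=n$. Let the sites of this strand be $v_0,\dots,v_h$, from left to right. By (P2), $a_1\in v_0$ and $b_j\in v_h$. Call the first segment, the $h$ long segments of this strand and the last segment \emph{main}, and number them $0,\dots,h+1$ from left to right. They cover genome $m$ except within sites. So the other segments have total length at most $2\lambda^6$, and $\rho=m$.

If $h\ge3$, the locations of $v_0,\dots,v_h$ determine all the main segments. The weight of a shape is then at most
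\[
\sum_m(N\sqrt{q_m})^{h+1}\theta^{g-h}\le\Tr\,\theta^{g-3}.
\]
By \eqref{shapes}, the expected number of these routes is at most $\lambda^C\Tr=o(1)$.

It remains to rule out $h\le2$. The route visits the main segments in some order, beginning with $0$ and ending with $h+1$. In this order $i$ is never followed by $i+1$, because the excursion between them would be a short return. The only possibility is $h=2$ with the order $0,2,1,3$. Then each two of $v_0,v_1,v_2$ are joined by an excursion of length at most $2\lambda^6$.

Take the intervals spanned by the sites and by the segments that are not main, and merge those that intersect. The resulting intervals have at most $\lambda^7$ letters in total, and the three excursions connect them into a cluster. No two of $v_0,v_1,v_2$ lie in the same interval, since there is no short return. So the cluster has three intervals in genome $m$, which we have excluded.
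\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm1}]
(1) With high probability, each of the first $W$ and last $W$ windows of $X^m$ appears only once in the sample. Indeed, overlapping copies are excluded by Lemma \ref{return}, and other copies have probability at most $CW\sigma$. In particular, $X^m$ begins with an initial word and ends with a terminal word. We assume this, the event $G$, and the conclusion of Lemma \ref{count}(2) for $\rho=m$. By Lemma \ref{count}(1), we may also assume that at most $(MN)^4$ $m$-proper routes start at $(m,1)$, and that none has $\lambda^2$ jumps.

Consider a reduced route from $(m,1)$ that has $j\ge1$ and spells an admissible word. Its first jump is between distinct positions, so $W\le s_0\le N-k-W$. We claim that
\begin{equation}\label{stall}
s_1+\dots+s_j<\min(s_0,N-k-s_0).
\end{equation}
If not, shorten the route until equality holds. Its first segment is then a longest one. It has fewer than $\lambda^2$ jumps, since otherwise Lemma \ref{proper} would give an $m$-proper initial part with exactly $\lambda^2$ jumps. As $W>\lambda^6$, some $s_i$ with $i\ge1$ is at least $\lambda^4$. Cutting the route after the last such segment removes length at most $\lambda^6$. This gives a route excluded by Lemma \ref{count}(2), which proves \eqref{stall}.

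It follows that $X^m$ is the only admissible word of length $N$ that begins with its initial word. It also follows that the first segment is longest in every route considered above. As before, each such route has fewer than $\lambda^2$ jumps and is $m$-proper. So the list has at most $N+(MN)^4$ entries, and the algorithm outputs $X^m$.

(2) The $2M$ first and last windows of the genomes are distinct except with probability $O(\En+\sigma)$. They are then exactly the initial and terminal words. Sum Lemma \ref{count}(1) over $\rho$ and apply Lemma \ref{proper}. With high probability, every reduced route that starts at the beginning of a genome and spells an admissible word has fewer than $\lambda^2$ jumps, and every list has at most $N+(MN)^4$ entries.

An admissible word of length $N$ that begins with the initial word of $X^m$ and ends with a terminal word is spelled by a complete reduced route from $(m,1)$. By Lemma \ref{complete}, this route has no jumps, so the word is $X^m$. Hence the algorithm outputs exactly the sample.
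\end{proof}

\section{Proof of non-reconstruction result}

The \emph{tag} of a genome is the word formed by its last $\lambda^2$ letters. We prove Theorem \ref{Thm2} in a stronger form, in which the procedure also receives the labeled list of tags. The first lemma contains the global obstruction. Its proof counts reassemblies of arbitrary lengths, so we never need to construct one with the correct lengths.

\begin{lemma}\label{shuffle}
Let $Z=(Z_1,\dots,Z_v)$ consist of independent words of length $N'\le N$ drawn from $p^m$, where
\[
2\le v\le MN,\qquad vN'\mu_m\le N^{-\epsilon/2},\qquad v(N')^2q_m\ge\lambda^{26}.
\]
Let $D(Z)$ consist of their pooled reads and the labeled lists of their first and last windows. Then $\PP(Z=\phi(D(Z)))\le\exp(-v\lambda^2)$ for every function $\phi$.
\end{lemma}

\begin{proof}
Write $q=q_m$ and $\mu=\mu_m$. Put $u=\lfloor(\lambda^3vq)^{-1/2}\rfloor$ and $K=\lambda^{13}$. The hypotheses give $u\ge N^{\epsilon/5}$ and $2Ku\le N'$. In each word, choose $K$ intervals of $u$ letters, separated by gaps of $u$ letters, and call them \emph{slots}. For each $i\le K$, form a graph on the words, joining two words if there is a clean repeat between their $i$th slots. Here the extended windows must lie inside the slots. Let $\Psi$ be the sum of the sizes of maximum matchings in these $K$ graphs.

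We first show that $\Psi$ is large. By Lemma \ref{markov}(1), treating the $vK$ slots as independent changes probabilities by a factor of at most $2$. By Lemma \ref{second}, a given edge is present with probability at least $cu^2q/\lambda^2$. Two given edges with a common vertex are present with probability at most $C(u^4q^2+ku^3q\mu)$. The two terms correspond to disjoint and overlapping windows in the common slot. So the expected number of isolated edges in each graph is at least
\[
\binom v2u^2q\,\bigl(c\lambda^{-2}-Cvu^2q-Ckvu\mu\bigr)\ge cv\lambda^{-5}.
\]
Hence $\EE\Psi\ge cv\lambda^8$. Changing one slot changes $\Psi$ by at most $1$, so the Azuma--Hoeffding inequality gives
\begin{equation}\label{match}
\PP(\Psi<v\lambda^7)\le4\exp(-cv\lambda^3).
\end{equation}

Let $\mathcal G$ be the set of tuples $z$ with $z=\phi(D(z))$ and $\Psi(z)\ge v\lambda^7$. For each $z\in\mathcal G$, fix $v\lambda^7$ clean repeats that form a matching at each slot index. Given a subset of these repeats, cut both words just after the window of each repeat in the subset, and reconnect the pieces crosswise. The slot index increases from one cut to the next, so no closed loops form. We obtain a tuple $z'$ of $v$ words, labeled by their starting pieces, whose lengths may differ from $N'$.

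The tuple $z'$ has the same reads as $z$, the same labeled first windows, and the same multi-set of last windows. Since $k\ge r$, it follows that $\prod_ip^m(z_i')=\prod_ip^m(z_i)$. Different subsets give different tuples: at the first slot index where they disagree, some word reaches a clean repeat and continues with different letters in the two cases. Also, $z'$ determines $D(z)$ up to the order of the last windows, so it arises from at most $v!$ members of $\mathcal G$.

The sum of $\prod_ip^m(z'_i)$ over all tuples of words with lengths between $1$ and $vN'$ is $(vN')^v$. Therefore
\[
2^{v\lambda^7}\,\PP(Z\in\mathcal G)\le v!\,(vN')^v\le\exp(Cv\lambda).
\]
Together with \eqref{match}, this proves the lemma.
\end{proof}

\begin{lemma}\label{aligned}
Let $\Pi_0$ be a set of pairs of distinct genomes. Suppose that $\lambda^3\le h\le N/2$ and $h\sum_{\{m,n\}\in\Pi_0}q_{mn}\ge\lambda^4$. With high probability, there are at least $c\lambda$ indices $i\le h-k$ such that $(m,i)$ and $(n,i)$ form a clean repeat for some $\{m,n\}\in\Pi_0$.
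\end{lemma}

\begin{proof}
Take $\lambda$ consecutive ranges of $\lfloor h/\lambda\rfloor$ letters at the start of the genomes. In each range, apply Lemma \ref{second} to the pairs $\{(m,i),(n,i)\}$ whose extended windows lie in that range. Here $\nu\ge c\lambda^3$. So each range contains a clean repeat with probability at least $c$, conditionally on all earlier ranges. The number of such ranges dominates a binomial variable with parameters $\lambda$ and $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm2}]
(1) We show that $\kappa_m\ge\lambda^{33}$ suffices. The genomes with $\ell_{mn}<2\lambda^7$ contribute at most $2\lambda^7\sigma$ to $\kappa_m$. Group the others into $O(\lambda)$ classes by rounding $\ell_{mn}$ down to a power of two. We find $h\in[\lambda^7,N]$ such that the set $\mathcal B=\{n:\delta_{mn}\le h^{-1/2}\}$, which contains $m$, satisfies $|\mathcal B|Nhq_m\ge\lambda^{31}$.

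Put $N'=\lfloor h/\lambda^4\rfloor$. In each genome of $\mathcal B$, choose $\lfloor N/(2N')\rfloor$ blocks of $N'$ letters, each followed by a gap of $N'$ letters. Call the blocks $Z_1,\dots,Z_{M'}$, with $Z_1$ in $X^m$. Then
\[
M'\ge c\lambda^4,\qquad M'N'\mu_m\le C\sigma,\qquad M'(N')^2q_m\ge c\lambda^{27}.
\]
Let $D$ consist of the pooled reads of the blocks and their labeled first and last windows.

Suppose that, along a subsequence, some procedure lists $X^m$ with probability at least $2\xi$, for a constant $\xi>0$. The reads of $X$ and the tags are determined by $D$ and the letters outside the blocks. By the Markov property, those letters are conditionally independent of the blocks given $D$. So there is a list $\mathcal L_1(D)$ of at most $N^{C_0}$ words that contains $Z_1$ with probability at least $2\xi$. By averaging, we may take this list to be deterministic.

By Lemma \ref{markov}(1), we may now treat the blocks as independent, at a cost of $o(1)$. By Lemma \ref{markov}(3), the probability of a typical block changes by a factor $1+O(1/\lambda)$ if its model is replaced by $p^m$. Thus all blocks have the same law up to $o(1)$ in total variation, and exchanging the labels $1$ and $i$ changes their joint law by $o(1)$. For every $i$ we obtain a list $\mathcal L_i(D)$ that contains $Z_i$ with probability at least $2\xi-o(1)$, uniformly in $i$. Consequently, with probability at least $\xi-o(1)$, all blocks are typical and at least $v=\lceil\xi M'\rceil$ of them belong to their lists.

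We bound the probability of this event from above. There are at most $2^{M'}$ choices for a set of $v$ blocks, and at most $N^{C_0v}$ choices for their places in the lists. Fix these choices and condition on the other blocks. The chosen blocks must then equal a fixed function of their own reads and end windows. On typical blocks, replacing their models by $p^m$ costs a factor of at most $2^v$. By Lemma \ref{shuffle}, the probability is at most
\[
2^{M'}N^{C_0v}\,2^v\exp(-v\lambda^2)=o(1),
\]
which is a contradiction.

(2) Passing to subsequences and using (1), we may assume that $\kappa_m<\lambda^{33}$ for all $m$, and that either $\En\ge\lambda^B/3$ or $\Tr\ge\lambda^B/3$.

The tags are distinct with high probability, so a procedure that finds the multi-set of genomes also finds the labeled sample. It therefore suffices to show that, with high probability, the conditional probability of the actual sample given its reads and tags is $o(1)$. Indeed, for any $\zeta>0$, the probability that a procedure outputs the actual sample and that this sample has conditional probability at most $\zeta$ is at most $\zeta$.

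Suppose $\En\ge\lambda^B/3$. Let $\En(t)$ be the sum of $q_{mn}$ over $m\ne n$ with $\delta_{mn}\le t$. We claim that $h\En(h^{-1/2})\ge\lambda^7$ for some $h\in[\lambda^7,N]$. If no power of two has this property, then $\En\le2\lambda^7\En(1)+C\lambda^8$, and so $\En(1)\ge\lambda^{B-8}$. Since $q_{mn}\le\sqrt{q_mq_n}$, inequality \eqref{cells} gives $\En(\lambda^{-7/2})+\sigma\ge\lambda^{B-C}$. Then $h=\lambda^7$ has the property.

Apply Lemma \ref{aligned} to the pairs with $\delta_{mn}\le h^{-1/2}$, with $h/\lambda^2$ in place of $h$. For one of the resulting repeats, at index $i$, let $y_m$ and $y_n$ be the prefixes of $X^m$ and $X^n$ that end with its window. Exchanging these prefixes preserves the reads and tags. It multiplies the probability of the sample by
\[
\frac{p^m(y_n)}{p^n(y_n)}\cdot\frac{p^n(y_m)}{p^m(y_m)},
\]
which is at least $c$ on the event of Lemma \ref{markov}(2), by part (3) of that lemma. The rightmost changed letter is at $i-1$, so different indices give different samples. With high probability, the conditional probability of the actual sample is therefore $O(1/\lambda)$.

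Finally, suppose $\Tr\ge\lambda^B/3$. Divide each genome into five nearly equal parts. Call it \emph{interleaved} if it has a clean repeat between parts 1 and 3 and another between parts 2 and 4, with extended windows inside these parts. By Lemmas \ref{markov}(1) and \ref{second}, and since $N^2q_m<\lambda^{33}$, genome $m$ is interleaved with probability at least
\[
c\min(1,N^2q_m/\lambda^2)^2\ge c\lambda^{-66}(N^2q_m)^2 .
\]
These events are independent. For $B>66$, the number of interleaved genomes thus tends to infinity in probability.

An interleaved genome has the form $y_1wy_2w'y_3wy_4w'y_5$, where $|w|=|w'|=k$ and the words $y_2$ and $y_4$ begin with different letters. Exchanging $y_2$ and $y_4$, as in \cite{Ukk}, changes the genome but preserves its reads, its tag and its probability. So the conditional probability of the actual sample again tends to zero.
\end{proof}

\section{Proof of the corollaries}

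\begin{proof}[Proof of Corollary \ref{Cor3}]
Every conditional probability of a letter given preceding letters lies in $[\eta,1-\eta]$. So increasing $L$ by one multiplies $\Lambda$ by at most $1-\eta$, and multiplies $\sigma$ by a number in $[\eta,1]$. Together with $\Lambda\ge N^2|\A|^{-k}$, this gives $L_*\asymp\log N$.

Take $B$ from the theorems with $\epsilon/2$ in place of $\epsilon$, and then take $B'$ large. Theorem \ref{Thm1} applies for $L\ge L_*+B'\log\log N$, and Theorem \ref{Thm2} applies at $L_1=\lfloor L_*-B'\log\log N\rfloor$. The reads of length $L_1$ and the tags determine the reads of every smaller length. So every procedure also fails for $L\le L_1$.

To verify sparsity, set $L=L_*$. Then $\En\le1$, $\sum q_m^2\le N^{-4}$ and $q_m\le N^{-2}$. By Lemma \ref{markov}(1), $q_m$ and $\mu_m$ are multiplicative in $k$ up to constant factors, so $q_m\asymp e^{-kH_2(p^m)}$ and $\mu_m\asymp e^{-kH_\infty(p^m)}$. If $H_\infty\ge\gamma H_2$ for all the models and $\gamma>\gamma_0$, then $\mu_m\le CN^{-2(\gamma-\gamma_0)}q_m^{\gamma_0}$. It is therefore enough to show that
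\begin{equation}\label{holder}
\sum_mq_m^{\gamma_0}\le\lambda^C/N.
\end{equation}

For $\gamma_0=(2\alpha+2)/(\alpha+4)$, H\"older's inequality bounds the sum by $M^{1-\gamma_0/2}N^{-2\gamma_0}\le1/N$. Next let $S=\sum\sqrt{q_m}$. By \eqref{cells}, $S^2\le\lambda^C(1+S/N)$, so $S\le\lambda^C$. H\"older's inequality gives $\sum q_m^{7/8}\le S^{3/4}(\sum q_m^2)^{1/4}$, which is \eqref{holder} for $\gamma_0=7/8$. This proves case (ii).

In case (i), the models fall into $O(\sqrt N)$ classes of diameter at most $N^{-1/2}$, and $\ell_{mn}=N$ within a class. So \eqref{cells} gives $S^2\le CN^{-1/2}(1+S)$, and hence $S\le CN^{-1/4}$. It follows that $\sum q_m^{4/5}\le S^{4/5}(\sum q_m^2)^{1/5}\le C/N$.

It remains to check that $H_\infty/H_2$ exceeds $4/5$ uniformly in case (i). If the largest letter probability is $t\in[1/4,1/2]$, then $e^{-H_2}=4t^2-2t+1/2$. The required inequality is
\[
\bigl(4t-2+1/(2t)\bigr)^4>t.
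\]
The left side is always at least $(2\sqrt2-2)^4>0.47$. For $t\ge0.47$ it is at least $0.88^4>1/2$. Uniformity follows by compactness.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor4}]
By Corollary \ref{Cor3}, applied conditionally on $P$, the first two assertions follow if $H_*L_*/\log N\to\beta_*$ in probability. Note that $\beta_*\ge\max(2+\alpha/2,2\alpha)\ge\alpha+1$.

For the upper bound, we have $q_{mn}\le Ce^{-kH_*}$. By Chernoff's bound, with high probability, at most $\lambda^2(1+Mh^{-d/2})$ genomes lie within $h^{-1/2}$ of $m$, for every $m$ and every power of two $h\le N$. So
\[
\max_m\sum_n\ell_{mn}\le\lambda^C\bigl(N+MN^{(1-d/2)_+}\bigr).
\]
By Markov's inequality, with high probability $\sum_{m\ne n}\ell_{mn}\le\lambda^CM^2N^{(1-d/2)_+}$. Hence $\max\kappa_m$, $\En$ and $\sqrt\Tr$ are all at most $\lambda^CN^{\beta_*}e^{-kH_*}$.

For the lower bound, fix $H>H_*$. The function $H_2$ is continuous by Lemma \ref{markov}(3). So with high probability a positive fraction of the genomes have $H_2\le H$; the constants below may depend on $H$. These genomes give $\sqrt\Tr\ge cN^{2+\alpha/2}e^{-kH}$.

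The support of $\pi$ is covered by $O(t^{-d})$ sets of diameter at most $t$. So at least $cM^2t^d$ ordered pairs of these genomes, counting the diagonal, have $\delta_{mn}\le t$. Taking $t=1/\lambda$ gives
\begin{equation}\label{pairs}
\En\ge\sum_{m\ne n}q_{mn}\ge\lambda^{-C}N^{2\alpha}e^{-kH}.
\end{equation}
Taking $t=N^{-1/2}$ gives $\max\kappa_m\ge cN^{\alpha+2-d/2}e^{-kH}$. If $\alpha>d/2$, the diagonal is negligible, and we also get $\En\ge cN^{2\alpha+1-d/2}e^{-kH}$. If $\alpha\le d/2$, this last exponent is at most $\alpha+1$ and is not needed. Letting $H$ decrease to $H_*$ proves the limit.

Now let $\beta_*<\beta<2\alpha+1$. With high probability $L\ge L_*$, so the problem is sparse. By \eqref{pairs}, with $H$ close to $H_*$, Lemma \ref{aligned} applies to the set of all pairs with $h=N/2$. Exchanging two prefixes then gives a different labeled sample with the same reads and tags. Since the tags are distinct, it is not a permutation of $X$.
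\end{proof}

\section{Discussion and future work}

In sparse problems, a repeat between two genomes matters in proportion to the length over which their compositions can be confused. The following questions are not settled here.

\textit{Problems that are not sparse}. The sparsity condition cannot simply be removed. Let all $M=\lfloor N^\alpha\rfloor$ genomes have the same nonuniform IID law $p$, and put $H_{3/2}=-2\log\sum_ap(a)^{3/2}$, which exceeds $H_2$. For large $\alpha$ we can choose $k\sim\beta\log N$ with $(\alpha+3)/H_{3/2}<\beta<(\alpha+2)/H_2$. Then $\kappa_1$ grows polynomially. However, the probability that a window of $X^1$ appears in another genome is at most
\[
N\sum_{w\in\A^k}p(w)\bigl(MNp(w)\bigr)^{1/2}=o(1),
\]
and the probability that one appears twice in $X^1$ is at most $N^2\mu_1=o(1)$. So $X^1$ is recovered by following unique overlaps. We do not know the reconstruction threshold for general diverse communities outside the sparse regime.

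\textit{The critical window}. Corollary \ref{Cor3} leaves a window of width $O(\log\log N)$. It would be interesting to find the probability of success inside it, particularly when $\max\kappa_m$ is the largest term of $\Lambda$.

\textit{Related genomes and imperfect data}. Our genomes are independent, and each read is observed once and without error. Real samples contain related strains, unequal abundances and sequencing errors. Abundance, like composition, is roughly constant along a genome, and one may ask whether it acts as an additional dimension in Corollary \ref{Cor4}.

\end{document}
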